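\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Sopt}{S^{\mathrm{opt}}}
\newcommand{\org}{\mathsf{o}}
\newcommand{\dst}{\mathsf{d}}
\newcommand{\unif}{\mathbf{u}}

\title{\LARGE \bf Partial Altruism Raises Social Cost with High Probability on Long, Weakly Disordered Road Grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Altruistic autonomous vehicles are known to increase total travel time on specially built networks. We show that this is the typical outcome in two random network models, each with one origin-destination pair. The first is a long planar grid of any width, traversed along one axis, whose polynomial travel times have independent, nondegenerate fluctuations of small relative size $\sigma$. With high probability, selfish routing is within a factor $1+O(\sigma^4)$ of optimal, while every equilibrium with an autonomous fraction $\alpha$ bounded away from $0$ and $1$ is worse than selfish routing by a factor $1+\Omega(\sigma^2)$. This holds for each fixed positive level of altruism. For BPR travel times and fixed width, we determine the leading term of the loss over the full range of $\alpha$. It is concave, peaks at $\alpha=1/2$, and has a closed form for width two. The second model is a dense Erd\H{o}s--R\'enyi graph with BPR travel times, widely dispersed free-flow times and heavy demand. There, fully altruistic agents raise the social cost with high probability on an explicit interval of $\alpha$.
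\end{abstract}

\section{Introduction}

An autonomous vehicle can be programmed to account for the delay it imposes on others. If all vehicles do so and travel times are convex, the equilibrium is socially optimal \cite{Beckmann}. For a long time, however, such vehicles will share the road with self-interested drivers. A planner therefore needs to know what to expect from partial adoption.

Existing theory gives two kinds of answers. Guarantees of improvement have been studied on restricted topologies, such as parallel links \cite{ChenKempe,Sekar,HillBrown24}. In the other direction, worst-case constructions show that altruists can do harm. Brown and Marden \cite{BrownMarden} prove that a network-agnostic incentive that helps on some networks must hurt on others. Brown \cite{Brown} bounds the harm on series-parallel networks, and Hill and Brown \cite{HillBrown23} limit it by lowering the level of altruism. These results do not say whether harm occurs in networks that were not designed to produce it.

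The closest work is that of Yi and Wei \cite{YiWei}, who study individual instances with Bureau of Public Roads (BPR) travel times. They prove that the equilibrium social cost is unique and that altruists never hurt on \emph{path multigraphs}, which are bundles of parallel links joined in series. For affine costs, they give a sufficient condition for deterioration at small autonomous fractions. They leave the behavior over the full range of fractions open.

We ask: \textit{is deterioration a rare accident, or is it what a large random network does?} Valiant and Roughgarden \cite{VR} answered the corresponding question for Braess's paradox, and we borrow their approach of independent random link costs. Random lattices with one class of drivers are studied by simulation and scaling arguments in \cite{Skinner,Saray}. In particular, Saray \textit{et al.} \cite{Saray} find that a small misperception of costs shared by all drivers is beneficial in their model. Selfish deviations from recommended routes are studied by methods of statistical physics in \cite{Po}. We know of no earlier proof that altruists hurt with high probability in a random network.

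Our contributions, all for one origin-destination (O/D) pair, are the following.
\begin{itemize}
\item On long grids with polynomial travel times and weak nondegenerate disorder $\sigma$, with high probability every equilibrium with autonomous fraction $\alpha$ bounded away from $0$ and $1$ is worse than the all-human one. The relative loss is $\Omega(\sigma^2)$, whereas no routing can gain more than $O(\sigma^4)$. Any fixed positive level of altruism has this effect (Theorem \ref{thm:grid}).
\item For BPR travel times and fixed width, we find the $\sigma^2$ term of the social cost on these grids for every $\alpha$. Its shape does not depend on the distribution of the disorder (Theorem \ref{thm:curve}).
\item On dense random graphs with BPR travel times, widely dispersed free-flow times and heavy demand, fully altruistic agents hurt with high probability on an explicit interval of $\alpha$. Here the disorder is not small (Theorem \ref{thm:gnp}).
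\end{itemize}

The cause is the same in both models. Compared with humans, altruists weigh congestion more and distance less. The two classes therefore trade roads with each other. A trade leaves the loads on those roads essentially unchanged, but both classes must drive a detour to make it.

Section \ref{sec:prelim} recalls two probabilistic tools, and Section \ref{sec:model} gives the models. Sections \ref{sec:grid} and \ref{sec:gnp} treat grids and random graphs. Section \ref{sec:disc} discusses consequences and limits, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm. The letters $c$ and $C$ denote positive constants that may change from line to line and depend only on the data declared fixed.

\section{Preliminaries: Random Walks}\label{sec:prelim}

\begin{proposition}[Hoeffding \cite{Hoeffding}]\label{prop:hoeff}
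If $\chi_1,\dots,\chi_s$ are independent, centered and bounded by $1$ in absolute value, then
\[
\Prob\Big(\max_{i\le s}|\chi_1+\dots+\chi_i|>R\Big)\le 2e^{-R^2/(2s)}.
\]
\end{proposition}

\begin{proposition}[Donsker \cite{Billingsley}]\label{prop:donsker}
Take a walk with $s$ i.i.d.\ centered steps of variance $V\in(0,\infty)$, interpolate it linearly over $[0,T]$, and divide it by $\sqrt{sV/T}$. As $s\to\infty$, it converges in law to standard Brownian motion in the uniform norm.
\end{proposition}

\section{Model}\label{sec:model}

We use the nonatomic game of \cite{YiWei}. A fraction $\alpha$ of the demand is autonomous and the rest is human. Both classes may use every simple path from the origin $\org$ to the destination $\dst$. Their link flows are $f^A$ and $f^H$, and $f=f^H+f^A$. Link $a$ has travel time $t_a(f_a)$, and the social cost is $S(f)=\sum_a f_at_a(f_a)$.

At an equilibrium, humans use shortest paths for the link costs $t_a(f_a)$, and autonomous agents use shortest paths for link costs $c^A_a(f_a)$. \emph{Altruism of level} $\varphi>0$ means
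\[
c_a^A(x)=t_a(x)+\varphi\,x\,t_a'(x).
\]
The fully altruistic agents of \cite{YiWei} have $\varphi=1$. We write $S^*$ for the social cost of an equilibrium, $\tilde S^*$ for that of the \emph{baseline} $\alpha=0$, and $\Sopt$ for the minimum of $S$.

For continuous costs, equilibria exist and are characterized by the variational inequalities
\begin{equation}\label{eq:VI}
t(f)\cdot(g^H-f^H)\ge0,\qquad c^A(f)\cdot(g^A-f^A)\ge0
\end{equation}
for all feasible $g^H,g^A$ \cite{Dafermos,YiWei}. Since costs are nonnegative, comparison flows may be allowed to contain cycles.

In the \emph{BPR case}, $t_a(x)=k_ax^n+b_a$ with a common $n\ge1$. For altruism of level $\varphi$, put $\theta=1/(1+n\varphi)$ and
\begin{equation}\label{eq:pot}
\Phi=\sum_a\Big(\frac{k_af_a^{n+1}}{n+1}+b_af_a^H+\theta b_af_a^A\Big).
\end{equation}
This function is convex and has gradient $(t,\theta c^A)$, so its minimizers are exactly the equilibria. Such programs for mixed equilibria are classical; see \cite{Bennett}. We use no potential outside the BPR case.

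\begin{definition}[Grid]
The grid of width $w\ge2$ and length $\ell$ consists of $w$ internally disjoint directed paths from $\org$ to $\dst$, called avenues, with $\ell$ links each. Link $(i,v)$ is the $i$-th link of avenue $v$, and the links with a given $i$ form a column. For $i<\ell$ and $v<w$, the heads of $(i,v)$ and $(i,v+1)$ are joined by two opposite cross links. The demand is $w$, and $M=w\ell$.
\end{definition}

\begin{assumption}\label{as:grid}
Fix exponents $n_0=0$ and $1\le n_1<\dots<n_m=n$, positive numbers $\beta_j,\omega_j$ $(0\le j\le m)$ and $\gamma$, and a centered law on $[-1,1]^{m+1}$. Each link draws $\xi_a$ independently from this law. For $\sigma\in(0,1/2]$,
\begin{align*}
t_a(x)&=\gamma_a\textstyle\sum_j\beta_j(1+\sigma\xi_{aj})x^{n_j},\\
c^A_a(x)&=\gamma_a\textstyle\sum_j\omega_j\beta_j(1+\sigma\xi_{aj})x^{n_j},
\end{align*}
where $\gamma_a=1$ on avenues and $\gamma_a=\gamma$ on cross links. With $\mu_H=(\sum_jn_j\beta_j)^{-1}$ and $\mu_A=(\sum_jn_j\omega_j\beta_j)^{-1}$, the variable
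\[
\eta_a=\textstyle\sum_j(\mu_H-\mu_A\omega_j)\beta_j\xi_{aj}
\]
has positive variance.
\end{assumption}

Altruism of level $\varphi$ is the choice $\omega_j=1+\varphi n_j$. Any other fixed demand per avenue can be absorbed into the $\beta_j$. The variance condition says that the two classes do not always agree on which of two links is better. It holds whenever $\xi_a$ has a nonsingular covariance matrix and the $\omega_j$ are not all equal. For altruists with BPR costs ($m=1$), it says only that free-flow times are not deterministic.

\section{Impact of Autonomous Agents on Grids}\label{sec:grid}

\subsection{Deterioration}

\begin{theorem}\label{thm:grid}
Under Assumption \ref{as:grid}, fix $\alpha_0\in(0,1/2]$. There are $c,C>0$ such that, for all $w\ge2$, $\sigma\le c$ and $\ell\ge C/\sigma^2$, the following hold with probability at least $1-C/(\sigma^2M)$:
\begin{enumerate}
\item $\tilde S^*\le(1+C\sigma^4)\,\Sopt$;
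\item for every $\alpha\in[\alpha_0,1-\alpha_0]$, every equilibrium satisfies
\[
S^*\ge(1+c\sigma^2)\,\tilde S^*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Over $r$ links, the two classes' valuations of adjacent avenues drift apart by about $\sigma\sqrt r$, while changing avenue has a bounded cost. Trading avenues is therefore profitable once $r$ is a large multiple of $\sigma^{-2}$. We insert such trades into \eqref{eq:VI}, and use Lemma \ref{lem:noise} below to show that no nearly optimal flow satisfies the resulting inequality. Appendix \ref{app:grid} gives the complete argument.
\end{proof}

The comparison of a $\sqrt r$ fluctuation with a fixed boundary cost comes from the Imry--Ma argument for magnets in a random field \cite{ImryMa}. The constants do not depend on $w$ or $\ell$, so the theorem covers both square grids and two-road corridors. For fixed $\sigma$, the relative loss does not vanish as the grid grows.

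An equilibrium depends on the disorder, so we need an estimate that holds for all flows at once. For an array $y$ on the avenue links, let $\TV(y)=\sum_{v}\sum_{i<\ell}|y_{i+1,v}-y_{i,v}|$. On grids, sums without a stated range run over the avenue links.

\begin{lemma}\label{lem:noise}
Let the $\chi_a$ be i.i.d.\ and centered with $|\chi_a|\le1$. Let $R\ge1$ and $\ell\ge R^2$. There is a random variable $H\ge0$ with $\E H^2\le C$ and $\Prob(H>C)\le CR^2/M$ such that, for all $y$,
\[
\Big|\sum\chi_ay_a\Big|\le2R\,\TV(y)+\frac{H\sqrt M}{R}\|y\|.
\]
Here $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $r$ be the power of two in $(R^2/2,R^2]$. Cut each avenue into blocks with lengths in $[r,2r)$. For each block and each level $j=0,\dots,\log_2r$, fix a partition of the block into pieces with lengths in $[2^{-j}r,2^{1-j}r)$. It has fewer than $2^{j+1}$ pieces.

Call a piece good if all its initial partial sums of $\chi$ lie in $[-R,R]$. Let $j^*$ be the first level at which all pieces of the block are good. It exists because the last level consists of single links. Proposition \ref{prop:hoeff} gives $\Prob(j^*>j)\le2^{j+2}\exp(-2^{j-2})$, so $\E\,16^{j^*}\le C$.

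Let $\bar\chi$ be the average of $\chi$ on each piece of level $j^*$. A piece contributes at most $R^22^{j^*}/r\le2^{j^*+1}$ to $\|\bar\chi\|^2$, so a block contributes at most $4^{j^*+1}$. There are at most $M/r$ blocks, and they are independent. Hence $\|\bar\chi\|^2$ has mean and variance at most $CM/r$. By Chebyshev's inequality, $H=R\|\bar\chi\|/\sqrt M$ has the stated properties.

Along an avenue, the partial sums of $\chi-\bar\chi$ vanish at the ends of pieces and never exceed $2R$ in absolute value. Summation by parts gives $|\sum(\chi_a-\bar\chi_a)y_a|\le2R\,\TV(y)$. Finally, $|\sum\bar\chi_ay_a|\le\|\bar\chi\|\|y\|$.
\end{proof}

\subsection{The Full Range of Autonomous Fractions}

In the BPR case we can identify the loss exactly to leading order. For fixed $w$, we call a random quantity $o(1)$ if the following holds: for every $\epsilon>0$ and every sufficiently small fixed $\sigma$, the probability that its absolute value exceeds $\epsilon$ tends to zero as $\ell\to\infty$.

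\begin{theorem}\label{thm:curve}
For each $w\ge2$ there is a function $\Gamma_w$ on $[0,1]$, depending only on $w$, with the following property. Let Assumption \ref{as:grid} hold with $m=1$ and altruism of level $\varphi>0$, and let $V$ be the variance of $\xi_{a0}$. For fixed $w$ and $\alpha\in(0,1)$,
\[
\frac{S^*-\tilde S^*}{\sigma^2\beta_0M}=\frac{2V}{\gamma}\Big(\frac{n\varphi}{2+n\varphi}\Big)^2\Gamma_w(\alpha)+o(1).
\]
The function $\Gamma_w$ is concave, symmetric about $1/2$, and zero at $0$ and $1$. Moreover,
\[
\Gamma_2(\alpha)=\tfrac12\min(\alpha,1-\alpha),\qquad \Gamma_w\ge\tfrac23\Gamma_2.
\]
\end{theorem}

\begin{proof}
To leading order, every avenue link carries unit flow and only the composition of that flow varies. Minimizing \eqref{eq:pot} then becomes a switching problem driven by $w$ random walks, whose Brownian limit defines $\Gamma_w$. The way its value scales with the switching cost determines how much flow changes avenue. Appendix \ref{app:curve} gives the complete argument.
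\end{proof}

The normalization $\beta_0M$ is the expected total free-flow time of traffic that stays on its avenues. As an example, take two avenues, $\gamma=1$, full altruism and the standard exponent $n=4$. To leading order, the loss as a share of this free-flow time is
\[
\tfrac49\,\sigma^2V\min(\alpha,1-\alpha),
\]
where $\sigma\sqrt V$ is the coefficient of variation of a link's free-flow time. The loss grows linearly until half of the traffic is autonomous. It does not involve the congestion coefficient $\beta_1$, although how small $\sigma$ must be does depend on $\beta_1$.

\section{Impact of Autonomous Agents on Random Graphs}\label{sec:gnp}

We now turn to strong disorder, on the topology used in \cite{VR}.

\begin{assumption}\label{as:gnp}
Fix $p\in(0,1)$ and $n\ge1$. The nodes are $\org$, $\dst$ and $N$ others. Each pair except $\{\org,\dst\}$ is independently joined by a road with probability $p$. A road consists of two opposite links, each with travel time $kf^n+b$ at its own flow $f$. Roads draw $(k,b)$ independently from a fixed law under which $k$ and $b$ are independent, $k$ lies in a compact subset of $(0,\infty)$, and $b$ has a continuous distribution with support $[b_0,b_1]$, $b_0>0$. The demand is $xN$, and autonomous agents are fully altruistic.
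\end{assumption}

Put $\kappa=(1+2/n)b_0$ and
\[
\alpha_-=\Prob(b>b_1-b_0-\kappa),\qquad\alpha_+=\Prob(b>b_0+\kappa).
\]
Then $\alpha_-<\alpha_+$ exactly when $b_1/b_0>4+4/n$.

\begin{theorem}\label{thm:gnp}
Under Assumption \ref{as:gnp}, suppose $b_1/b_0>4+4/n$ and fix a compact interval $I\subset(\alpha_-,\alpha_+)$. There are $c,C>0$ such that, for each fixed $x\ge C$, with probability tending to one as $N\to\infty$,
\[
\tilde S^*\le(1+Cx^{-2n})\Sopt\quad\text{and}\quad S^*\ge(1+cx^{-n})\tilde S^*
\]
for all $\alpha\in I$.
\end{theorem}

\begin{proof}
A threshold on free-flow time separates the paths of the two classes. In a nearly optimal flow, there are human two-link paths just below this threshold and autonomous ones just above it. Some such pair would gain by exchanging last links over a short connecting road, which is impossible at equilibrium. Appendix \ref{app:gnp} gives the complete argument.
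\end{proof}

The average trip takes time $\Theta(x^n)$. Thus altruists add at least a constant to it, while optimal routing could save only $O(x^{-n})$. The near-optimality of selfish routing in heavy traffic is known for fixed networks \cite{Colini}; here it is uniform in the network size.

If $n=4$ and $b$ is uniform on $[1,10]$, then $(\alpha_-,\alpha_+)=(5/18,5/6)$. If the law of $b-b_0$ is held fixed and $b_0\to0$, the interval tends to $(0,1)$.

\section{Discussion}\label{sec:disc}

\textit{Centralized routing.} For convex travel times, an operator who routes the fleet to minimize $S$, taking the human flow as given, induces the same equilibria as fully altruistic agents \cite[Theorem 5]{YiWei}. Our theorems with $\varphi=1$ therefore apply to such an operator. They do not apply to one who commits in advance and anticipates the human response.

\textit{Cross streets.} Take BPR costs and full altruism. Contracting the cross links turns the grid into a path multigraph. So does deleting them, since each avenue is then a single BPR link. In both cases altruists never hurt \cite{YiWei}. After deletion, the upper bound on the baseline in Lemma \ref{lem:base} still holds, with the same proof. Hence, in the setting of Theorem \ref{thm:grid}, closing all cross streets improves the mixed equilibrium by a factor $1+\Omega(\sigma^2)$. No closure improves the all-human equilibrium by more than $1+O(\sigma^4)$. Partial altruism thus creates a Braess paradox of its own.

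\textit{Limits.} In both models, selfish routing is already close to optimal and trading roads requires a detour. We make no claim about networks with a large price of anarchy, or about trips that cross a grid diagonally, where roads can be traded without one.

\section{Conclusion}\label{sec:concl}

Deterioration caused by altruistic agents does not require an adversarial network. At intermediate autonomous fractions, it occurs with high probability on long, weakly disordered grids and on heavily loaded dense random graphs with widely dispersed free-flow times. In both, the loss is of larger order than any possible gain. For weakly disordered BPR grids of fixed width, we obtained the leading term of the entire social cost curve. Strongly disordered grids and multiple O/D pairs remain open.

\begin{thebibliography}{99}
\bibitem{Beckmann} M. Beckmann, C. B. McGuire, and C. B. Winsten, \emph{Studies in the Economics of Transportation}. Yale Univ. Press, 1956.
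\bibitem{ChenKempe} P.-A. Chen and D. Kempe, ``Altruism, selfishness, and spite in traffic routing,'' in \emph{Proc. ACM EC}, 2008.
\bibitem{Sekar} S. Sekar, L. Zheng, L. J. Ratliff, and B. Zhang, ``Uncertainty in multicommodity routing networks: When does it help?'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{HillBrown24} C. Hill and P. N. Brown, ``Altruism improves congestion in series-parallel nonatomic congestion games,'' arXiv:2404.07302.
\bibitem{BrownMarden} P. N. Brown and J. R. Marden, ``Can taxes improve congestion on all networks?'' \emph{IEEE Trans. Control Netw. Syst.}, 2020.
\bibitem{Brown} P. N. Brown, ``Partial altruism is worse than complete selfishness in nonatomic congestion games,'' arXiv:2007.05591.
\bibitem{HillBrown23} C. Hill and P. N. Brown, ``The tradeoff between altruism and anarchy in transportation networks,'' in \emph{Proc. IEEE ITSC}, 2023.
\bibitem{YiWei} L. Yi and E. Wei, ``Routing equilibrium in mixed-autonomy traffic networks with altruistic autonomous agents,'' arXiv:2605.23782.
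\bibitem{VR} G. Valiant and T. Roughgarden, ``Braess's paradox in large random graphs,'' \emph{Random Struct. Algorithms}, 2010.
\bibitem{Skinner} B. Skinner, ``The price of anarchy is maximized at the percolation threshold,'' arXiv:1404.2935.
\bibitem{Saray} A. Saray \emph{et al.}, ``The benefit of ignorance for traffic through a random congestible network,'' arXiv:2503.09684.
\bibitem{Po} H. F. Po, C. H. Yeung, and D. Saad, ``The futility of being selfish -- the impact of selfish routing on uncoordinated and optimized transportation networks,'' arXiv:2003.06833.
\bibitem{Hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, 1963.
\bibitem{Billingsley} P. Billingsley, \emph{Convergence of Probability Measures}, 2nd ed. Wiley, 1999.
\bibitem{Dafermos} S. Dafermos, ``Traffic equilibrium and variational inequalities,'' \emph{Transp. Sci.}, 1980.
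\bibitem{Bennett} L. D. Bennett, ``The existence of equivalent mathematical programs for certain mixed equilibrium traffic assignment problems,'' \emph{Eur. J. Oper. Res.}, 1993.
\bibitem{ImryMa} Y. Imry and S.-K. Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, 1975.
\bibitem{Colini} R. Colini-Baldeschi, R. Cominetti, P. Mertikopoulos, and M. Scarsini, ``When is selfish routing bad? The price of anarchy in light and heavy traffic,'' \emph{Oper. Res.}, 2020.
\bibitem{DH} B. Derrida and H. J. Hilhorst, ``Singular behaviour of certain infinite products of random $2\times2$ matrices,'' \emph{J. Phys. A}, 1983.
\end{thebibliography}

\appendices

\section{Proof of Theorem \ref{thm:grid}}\label{app:grid}

Let $\unif$ be the flow equal to $1$ on avenue links and $0$ on cross links. For a feasible aggregate flow $f$, put $z_a=f_a-1$ on avenue links, and define
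\[
\rho(z)=z^2+|z|^{n+1},\quad D(f)=\sum\rho(z_a)+\sum_{\rm cross}(f_a+f_a^{n+1}).
\]
The flow of each class through every column equals its demand. In particular, $\sum z_a=0$. By conservation, the $\TV$ of any flow is at most twice its total on cross links.

Call $\chi$ a \emph{noise} if $\chi_a$ is a fixed linear combination of $\xi_{a0},\dots,\xi_{am}$. Let $\delta\ge\sigma$ and $\ell\ge\delta^2/\sigma^2$. Apply Lemma \ref{lem:noise} with $R=\delta/\sigma$ to each coordinate of $\xi$. Outside an event of probability $C\delta^2/(\sigma^2M)$, each noise used below satisfies
\begin{equation}\label{eq:noise}
\sigma\Big|\sum\chi_ay_a\Big|\le C\delta\,\TV(y)+C\delta^{-1}\sigma^2\sqrt M\|y\|
\end{equation}
for all $y$, with $C$ independent of $\delta$. Taking $y=z$ and using the AM--GM inequality gives
\begin{equation}\label{eq:noisez}
\sigma\Big|\sum\chi_az_a\Big|\le C\delta D(f)+C\delta^{-3}\sigma^4M.
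\end{equation}

We also use the following bounds for $e\in[1,n]$ and $z\ge-1$:
\begin{align}
(1+|z|)\,|(1+z)^e-1-ez|&\le C\rho(z),\label{eq:el1}\\
(1+|z|)\,|(1+z)^e-1|&\le C(|z|+\rho(z)),\label{eq:el2}\\
0\le(1+z)^{e+1}-1-(e+1)z&\le C\rho(z).\label{eq:el3}
\end{align}
For $e=n$, the middle term of \eqref{eq:el3} is at least $c\rho(z)$, and so is $z((1+z)^n-1)$. Each bound follows by comparing orders at $0$ and at infinity.

\begin{lemma}\label{lem:base}
If $\sigma\le c$ and $\ell\ge C/\sigma^2$, then with probability at least $1-C/(\sigma^2M)$,
\begin{align*}
S(f)&\ge S(\unif)+cD(f)-C\sigma^4M\quad\text{for all feasible }f,\\
\tilde S^*&\le S(\unif)+C\sigma^4M.
\end{align*}
\end{lemma}

\begin{proof}
Let $\chi_a=\sum_j(n_j+1)\beta_j\xi_{aj}$. Expanding at $\unif$ and using $\sum z_a=0$,
\begin{equation}\label{eq:expand}
cD(f)\le S(f)-S(\unif)-\sigma\sum\chi_az_a\le CD(f).
\end{equation}
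The first claim follows from \eqref{eq:noisez} with a small constant $\delta$.

Now let $f$ be the baseline equilibrium. Testing \eqref{eq:VI} with $\unif$ gives
\[
\sum_{\rm cross}f_at_a(f_a)+\sum\big(t_a(f_a)-t_a(1)\big)z_a\le-\sum t_a(1)z_a.
\]
The left side is at least $cD(f)$. On the right, $t_a(1)$ is a constant plus $\sigma$ times a noise. Hence \eqref{eq:noisez} with small $\delta$ gives $D(f)\le C\sigma^4M$. The second claim now follows from \eqref{eq:expand} and \eqref{eq:noisez}.
\end{proof}

Since $\Sopt\ge\beta_0M/2$, Lemma \ref{lem:base} proves part 1. It also gives $\tilde S^*\le CM$ and $S^*-\tilde S^*\ge cD(f)-C\sigma^4M$. For part 2, it therefore suffices to prove that every mixed equilibrium has
\begin{equation}\label{eq:goal}
D:=D(f)\ge c\sigma^2M.
\end{equation}
We may assume $D\le M$. The constants $\Lambda,\lambda\ge1$ are chosen in Step 3, and the constants in the cost estimates below do not depend on them.

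\noindent\underline{Step 1: Comparison flows.}
Let $r=\lceil\Lambda^2/\sigma^2\rceil\le\ell$. Pair the avenues as $(1,2),(3,4),\dots$, and cut each pair into $\lfloor\ell/r\rfloor$ consecutive cells of $r$ columns, starting at the origin. The number of cells lies between $M/(6r)$ and $M/(2r)$.

In a cell, let $\Delta$ be the sum of $\eta$ on the first avenue minus its sum on the second. Set $y=-\operatorname{sign}\Delta$ on the first avenue and $y=\operatorname{sign}\Delta$ on the second. Set $y=0$ outside the cells.

We have $cr\le\E\Delta^2\le Cr$ and $\E\Delta^4\le Cr^2$. H\"older's inequality gives $\E|\Delta|\ge(\E\Delta^2)^{3/2}(\E\Delta^4)^{-1/2}\ge c\sqrt r$. The cells are independent, so by Chebyshev's inequality, outside an event of probability $Cr/M$,
\begin{equation}\label{eq:gain}
\sum\eta_ay_a\le-cM/\sqrt r.
\end{equation}
On avenue links, put $g^H=1-\alpha+\alpha_0y$ and $g^A=\alpha-\alpha_0y$. Complete these to feasible flows using the cross links at the ends of the cells. Each of $g^H,g^A$ is at most $1$ on every link and has total at most $M/r$ on cross links.

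\noindent\underline{Step 2: The variational inequality.}
Multiply the two inequalities \eqref{eq:VI} by $\mu_H$ and $\mu_A$ and add them. On a cross link, both costs are at most $C(1+f_a+f_a^{n+1})$. The cross links therefore contribute at most $CM/r+CD$.

On avenue links, put $h=g^H-f^H$, so that $g^A-f^A=-z-h$. Both $h$ and $-z-h$ sum to zero and are bounded entrywise by $1+|z|$ in absolute value. By the choice of $\mu_H$ and $\mu_A$,
\begin{align*}
\mu_Ht_a(f_a)&=\text{const}+z_a+\sigma\chi^H_a+e^H_a,\\
\mu_Ac^A_a(f_a)&=\text{const}+z_a+\sigma\chi^A_a+e^A_a,
\end{align*}
where $\chi^H_a=\mu_H\sum_j\beta_j\xi_{aj}$ and $\chi_a^A=\chi^H_a-\eta_a$. By \eqref{eq:el1} and \eqref{eq:el2},
\[
(1+|z_a|)(|e^H_a|+|e^A_a|)\le C(\rho(z_a)+\sigma|z_a|).
\]
The constants contribute nothing, and the terms $z_ah_a$ cancel. Thus the avenue links contribute at most
\[
-\|z\|^2+\sigma\sum\eta_ah_a+CD+C\sigma\sum|z_a|.
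\]
Since $\sum|z_a|\le\sqrt{MD}$, we obtain
\begin{equation}\label{eq:key}
0\le\sigma\sum\eta_ah_a+CM/r+CD+C\sigma\sqrt{MD}.
\end{equation}

\noindent\underline{Step 3: Conclusion.}
Write $h=\alpha_0y+h'$ with $h'=1-\alpha-f^H$. Then $\TV(h')\le2D$ and $\|h'\|\le2\sqrt M$. Apply \eqref{eq:gain} to $y$, and \eqref{eq:noise} with $\delta=\lambda$ to $h'$. Then \eqref{eq:key} gives
\[
\Big(\frac{c}{\Lambda}-\frac{C}{\Lambda^2}-\frac C\lambda\Big)\sigma^2M\le C\lambda D+C\sigma\sqrt{MD}.
\]
Choose $\Lambda$, and then $\lambda$, so that the bracket is positive. This forces \eqref{eq:goal}. The excluded events do not depend on $\alpha$ or on the equilibrium, and their total probability is at most $C/(\sigma^2M)$. \qed

\section{Proof of Theorem \ref{thm:curve}}\label{app:curve}

Here constants may depend on $w$, and we write $\zeta_a=\xi_{a0}$. Let $Y=\{y\in[0,1]^w:\sum_vy_v=\alpha w\}$. For $y\in\mathbb R^w$, let $P(y)\in\mathbb R^{w-1}$ list its first $w-1$ partial sums. For an array with columns $y_1,y_2,\dots$, define
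\[
J(y)=\sum_i\|P(y_{i+1})-P(y_i)\|_1.
\]
If the column sums are equal, then $\TV(y)\le2J(y)$. If also $y\ge0$, then $J(y)$ is the least total cross flow needed to complete $y$ to a flow. The switching problem is
\[
F(K)=\max_{y\in Y^\ell}\Big[\sum\zeta_ay_a-KJ(y)\Big].
\]
For $w=2$ this is a zero-temperature random-field Ising chain, a classical model (cf.\ \cite{DH}). We derive what we need directly.

\begin{lemma}\label{lem:switch}
There is a function $\Gamma_w$, depending only on $w$ and having the properties listed at the end of Theorem \ref{thm:curve}, such that the following holds. For each $\epsilon>0$ and each sufficiently large $K$, almost surely
\[
\limsup_{\ell\to\infty}\big|KF(K)/M-V\Gamma_w(\alpha)\big|\le\epsilon.
\]
\end{lemma}

\begin{proof}
For a continuous $B:[0,T]\to\mathbb R^w$ with $B(0)=0$ and for $q>0$, define
\[
\mathcal F_T(B,q)=\sup\Big[\sum_iy_i\cdot\big(B(s_i)-B(s_{i-1})\big)-qJ(y)\Big].
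\]
The supremum is over finite partitions $(s_i)$ of $[0,T]$ and $y_i\in Y$. If every coordinate of $B-B'$ is bounded by $e<q/2$ in absolute value, summation by parts gives
\[
\mathcal F_T(B,q)\le\mathcal F_T(B',q-2e)+we.
\]
Taking $B'$ piecewise linear shows that $\mathcal F_T$ is finite. It is convex, hence continuous, in $q$. The same inequality then shows that $\mathcal F_T(\cdot,1)$ is continuous in the uniform norm.

Fix $T\ge1$ and consider $\ell'=\lceil TK^2/V\rceil$ columns. Let $B_K$ consist of the $w$ walks with steps $\zeta_a/K$, interpolated over $[0,T]$. Then $F(K)/K=\mathcal F_T(B_K,1)$. Indeed, on each linear piece one may replace $y$ by the best value it takes there, without increasing $J$.

Lemma \ref{lem:noise} with $R=K/4$ gives $\alpha\sum\zeta_a\le F(K)\le4Hw\ell'/K$. So $F(K)/K$ has bounded second moment as $K\to\infty$. By Proposition \ref{prop:donsker},
\[
\frac{K\,\E F(K)}{Vw\ell'}\longrightarrow a_T:=\frac{\E\,\mathcal F_T(B,1)}{wT},
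\]
where $B$ is standard Brownian motion in $\mathbb R^w$.

Now cut a long grid into stretches of $\ell'$ columns and a bounded remainder. Optimizing the stretches separately overestimates $F(K)$ by at most $Kw^2$ per cut. By the strong law of large numbers, for large $K$ all limit points of $KF(K)/(VM)$ lie within $2w/T$ of $a_T$. Comparing two values of $T$ shows that $a_T$ is Cauchy as $T\to\infty$. The claimed convergence follows with
\[
\Gamma_w(\alpha)=\lim_{T\to\infty}\frac{\E\,\mathcal F_T(B,1)}{wT}.
\]

Mixing optimizers shows that $F$, and hence $\Gamma_w$, is concave in $\alpha$. The substitution $(y,B)\to(1-y,-B)$ gives symmetry, and clearly $\Gamma_w(0)=0$. Optimizing separately on $\lfloor w/2\rfloor$ pairs of avenues, with $y=\alpha$ on any remaining avenue, gives $\Gamma_w\ge\frac23\Gamma_2$.

Finally, let $w=2$ and $\alpha\le1/2$. Write $y_i=2\alpha(u_i,1-u_i)$ and $x_i=\zeta_{i,1}-\zeta_{i,2}$. Then
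\[
\E F(K)=2\alpha\,\E\max_{u\in[0,1]^\ell}\Big[\sum_ix_iu_i-K\sum_{i<\ell}|u_{i+1}-u_i|\Big].
\]
Averaging over level sets shows that we may take $u_i\in\{0,1\}$. Let $W_i(e)$ be the best value of the first $i$ columns, including the cost of a final switch to state $e$. Then $W_0=0$ and
\begin{align*}
W_i(0)&=\max\{W_{i-1}(0),\,W_{i-1}(1)+x_i-K\},\\
W_i(1)&=\max\{W_{i-1}(0)-K,\,W_{i-1}(1)+x_i\}.
\end{align*}
The gap $d_i=W_i(1)-W_i(0)$ is $d_{i-1}+x_i$ clipped to $[-K,K]$. Let $r_i\in[0,2]$ be the amount clipped. At step $i$, the sum of the two values grows by $x_i+r_i$. The maximum therefore equals $\frac12\sum_i(x_i+r_i)+O(K)$.

Also, $d_i^2=(d_{i-1}+x_i)^2-r_i(2K+r_i)$. Taking expectations and summing gives $\sum_i\E[r_i(2K+r_i)]=2V\ell+O(K^2)$. Hence
\[
\E F(K)=\alpha V\ell K^{-1}\big(1+O(1/K)\big)+O(K).
\]
Since $|F(K)|\le M=2\ell$, bounded convergence gives $\Gamma_2(\alpha)=\alpha/2$.
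\end{proof}

Equilibrium class flows may exceed $1$ on a link. The next lemma corrects this without adding cross flow.

\begin{lemma}\label{lem:proj}
There is a map $\Pi$ from $\{y\in\mathbb R^w:\sum_vy_v=\alpha w\}$ to $Y$ that does not increase $J$ when applied to every column, and that satisfies $\|\Pi y-y\|\le C\sum_v\operatorname{dist}(y_v,[0,1])$.
\end{lemma}

\begin{proof}
Let $P(\Pi y)$ be the Euclidean projection of $P(y)$ onto the polytope $P(Y)$. This projection is continuous and piecewise affine. Its linear parts are orthogonal projections onto the direction spaces of faces. Such a space is defined by equations $P_v=P_{v-1}$, with the convention $P_0=P_w=0$. Each linear part therefore averages over runs of coordinates and sets the runs attached to the ends to zero. Its $\ell_1$ operator norm is at most $1$, which proves the first claim.

For the second, clip $y$ to $[0,1]^w$ and then restore its sum within the cube. This gives a point of $Y$ at $\ell_1$ distance at most $2\sum_v\operatorname{dist}(y_v,[0,1])$ from $y$. Equivalence of norms finishes the proof.
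\end{proof}

Set
\[
K=\frac{(1+\theta)\gamma}{(1-\theta)\sigma},\quad G=V\Gamma_w(\alpha),\quad \nu=\frac{\beta_0(1-\theta)\sigma M}{K}.
\]
Thus $\nu$ is a constant multiple of $\sigma^2M$. Let $\Phi_0$ be the value of \eqref{eq:pot} at $((1-\alpha)\unif,\alpha\unif)$ with every avenue free-flow time replaced by $\beta_0$. Since $\ell\to\infty$ first, $\sigma\sum\zeta_a/\nu=o(1)$.

\noindent\underline{Step 1: Upper bound on the potential.}
Let $y$ attain $F(K)$. From $F(K/2)\ge F(K)+KJ(y)/2$ and Lemma \ref{lem:switch}, we get $J(y)\le C\sigma^2M$ with probability tending to one. Put $s=\lceil\sigma^{-1/2}\rceil$ and
\[
y'_i=\frac1s\sum_{j=0}^{s-1}y_{\min(i+j,\ell)}.
\]
Then $y'\in Y^\ell$, $J(y')\le J(y)$ and $\|y'-y\|_1\le2sJ(y)$.

Complete $g^A=y'$ and $g^H=1-y'$ to flows with least cross flow. Every avenue link has load $1$, and every cross link has load at most $w/s$. So $\Phi(g^H,g^A)-\Phi_0$ is at most
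\[
\sigma\beta_0\sum\zeta_a-\sigma\beta_0(1-\theta)F(K)+C(\sigma s+s^{-n})J(y).
\]
Therefore
\begin{equation}\label{eq:up}
(\min\Phi-\Phi_0)/\nu\le-G+o(1).
\end{equation}

\noindent\underline{Step 2: Lower bound on the potential.}
Take an equilibrium. Let $X^H,X^A$ be the total cross flows of the two classes, let $X=X^H+X^A$, and let $D_1=\sum\rho(z_a)+\sum_{\rm cross}f_a^{n+1}$. Expanding \eqref{eq:pot},
\begin{align}
\Phi-\Phi_0\ge{}&cD_1+\sigma\beta_1\sum\xi_{a1}z_a\notag\\
&+\sigma\beta_0\sum\zeta_a(f_a^H+\theta f_a^A)\notag\\
&+\gamma\beta_0(1-\sigma)(X^H+\theta X^A).\label{eq:low}
\end{align}
Define $y^H=\Pi(1-f^H)$ and $y^A=\Pi f^A$ column by column. Then $J(y^\tau)\le X^\tau$ for $\tau\in\{H,A\}$. Write $\langle q\rangle=(q^H+\theta q^A)/(1+\theta)$ for the weighted mean over the classes.

Both $1-f_a^H$ and $f^A_a$ lie within $|z_a|$ of $[0,1]$, and they differ by $z_a$. By Lemma \ref{lem:proj},
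\[
f^H+\theta f^A=1-(1-\theta)\langle y\rangle+e,
\]
where $\|e\|\le C\|z\|$ and $\TV(e)\le CX$. Fix a small $\epsilon>0$. By \eqref{eq:noise} with $\delta=\epsilon^2$ and the AM--GM inequality, any noise $\chi$ satisfies
\begin{equation}\label{eq:err}
\sigma\Big|\sum\chi_az_a\Big|+\sigma\Big|\sum\chi_ae_a\Big|\le C\epsilon^2(X+D_1)+o(1)\nu.
\end{equation}

Let $L^\tau=K\sum\zeta_ay^\tau_a/M$ and $Q^\tau=K^2X^\tau/M$. For fixed $q>0$, Lemma \ref{lem:switch} gives
\[
L^\tau-qQ^\tau\le KF(qK)/M=G/q+o(1).
\]
Use $q=1-\epsilon$ if $Q^\tau\ge G$, and $q=1+\epsilon$ otherwise. This gives
\[
L^\tau-Q^\tau\le G-\epsilon|Q^\tau-G|+2G\epsilon^2+o(1).
\]
After division by $\nu$, the terms of \eqref{eq:low} involving $\langle y\rangle$ and $X^\tau$ become $\langle(1-\sigma)Q-L\rangle$. Also $X/\nu\le C\langle Q\rangle$. For $\sigma\le\epsilon^2$, we conclude that
\begin{align*}
\frac{\Phi-\Phi_0}{\nu}\ge{}&-G+\frac{cD_1}{\nu}+(\epsilon-C\epsilon^2)\langle|Q-G|\rangle\\
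&-C\epsilon^2-o(1).
\end{align*}
The equilibrium minimizes $\Phi$, and $\epsilon$ is arbitrary. Comparison with \eqref{eq:up} therefore gives
\[
Q^H=G+o(1),\quad Q^A=G+o(1),\quad D_1/\nu=o(1).
\]

\noindent\underline{Step 3: The social cost.}
With the noise $\chi$ of \eqref{eq:expand},
\[
S^*-S(\unif)=\gamma\beta_0(1+O(\sigma))X+O(D_1)+\sigma\sum\chi_az_a.
\]
By Step 2, $X=(2G+o(1))M/K^2$. By Step 2 and \eqref{eq:err} with $\epsilon$ arbitrary, the last two terms are $o(1)\nu$. Lemma \ref{lem:base} gives $|\tilde S^*-S(\unif)|\le C\sigma^4M$. Hence
\[
\frac{S^*-\tilde S^*}{\sigma^2\beta_0M}=\frac{2G}{\gamma}\Big(\frac{1-\theta}{1+\theta}\Big)^2+o(1).
\]
Finally, $(1-\theta)/(1+\theta)=n\varphi/(2+n\varphi)$. \qed

\section{Proof of Theorem \ref{thm:gnp}}\label{app:gnp}

Divide flows by $x$ and times by $x^n$. The demand becomes $N$, and $t_a(f)=k_af^n+\epsilon b_a$ with $\epsilon=x^{-n}\le1$. Ratios of social costs are unchanged. We have $S=Q+\epsilon B$, where
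\[
Q(f)=\sum_ak_af_a^{n+1},\qquad B(f)=\sum_ab_af_a.
\]
All statements below hold with probability tending to one for fixed $\epsilon$. The constants $c,C$ do not depend on $\epsilon$, but the terms $O(\cdot)$ and $o(\cdot)$, taken as $N\to\infty$, may. The \emph{length} of a path is the sum of its $b_a$.

\noindent\underline{Step 1: A lower bound for all flows.}
Call a link \emph{terminal} if it leaves $\org$ or enters $\dst$, and \emph{inner} if it touches neither. On each of the two sets of terminal links, let $s_a$ be proportional to $k_a^{-1/n}$ with total $N$. Each set has $pN+o(N)$ links, so $c\le s_a\le C$. Let $m_v=\min(s_{\org v},s_{v\dst})$, with $s=0$ on missing links. Put
\begin{align*}
Q^\circ&=\textstyle\sum_{\rm term}k_as_a^{n+1},\\
B^\circ&=\textstyle\sum_{\rm term}b_as_a+b_0\big(N-\sum_vm_v\big),
\end{align*}
and $S^\circ=Q^\circ+\epsilon B^\circ$. Both $Q^\circ$ and $S^\circ$ lie in $[cN,CN]$.

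Consider any feasible path flow, and let $Z=\sum_{\rm term}(f_a-s_a)^2$. Since $k_as_a^n$ is constant on each set of terminal links, expanding at $s$ gives
\begin{equation}\label{eq:Q}
Q(f)\ge Q^\circ+cZ.
\end{equation}
Let $e_v$ be the flow on the \emph{direct} path $\org v\dst$. Every other path has an inner part of length at least $b_0$, and we call the excess over $b_0$ its \emph{surplus}. Direct paths have surplus zero. Let $R$ be the flow-weighted total surplus, and put
\[
W=R+b_0\textstyle\sum_v(m_v-e_v)_+.
\]
We have $B(f)=\sum_{\rm term}b_af_a+b_0(N-\sum_ve_v)+R$, and also $(e_v-m_v)_+\le|f_{\org v}-s_{\org v}|+|f_{v\dst}-s_{v\dst}|$. Hence
\begin{equation}\label{eq:B}
B(f)\ge B^\circ+W-C\sqrt{NZ}.
\end{equation}
Combining \eqref{eq:Q} and \eqref{eq:B} with the AM--GM inequality,
\begin{equation}\label{eq:S}
S(f)\ge S^\circ+cZ+\epsilon W-C\epsilon^2N.
\end{equation}

\noindent\underline{Step 2: The baseline.}
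We build a flow $g$ equal to $s$ on terminal links. Node $v$ must send $u_v=s_{\org v}-m_v$ or receive $u'_v=s_{v\dst}-m_v$ over inner links. The common total $T$ of these amounts lies in $[cN,N]$, because about $p(1-p)N$ nodes are adjacent to $\org$ and not to $\dst$.

Let $p'=p\,\Prob(b\le b_0+\epsilon)>0$. On every inner link $vv'$ with $b\le b_0+\epsilon$, put flow $u_vu'_{v'}/(p'T)$. Conditionally on the terminal links, each node is balanced in expectation. By Proposition \ref{prop:hoeff} and a union bound, every imbalance is at most $N^{-1/3}$.

Match the remaining supplies to the remaining needs arbitrarily. Spread each shipment evenly over the two-link inner paths between its endpoints, of which there are at least $p^2N/2$. The total shipped is $o(N)$, and every inner link now carries $O(1/N)$. Hence
\[
Q(g)\le Q^\circ+\epsilon^2N,\qquad B(g)\le B^\circ+2\epsilon N.
\]
By \eqref{eq:pot}, the baseline flow $\tilde f$ minimizes $Q+(n+1)\epsilon B$. Thus
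\[
Q(\tilde f)+(n+1)\epsilon B(\tilde f)\le Q^\circ+(n+1)\epsilon B^\circ+C\epsilon^2N.
\]
By \eqref{eq:Q} and \eqref{eq:B}, $\tilde f$ has $Z\le C\epsilon^2N$, and so $B(\tilde f)\ge B^\circ-C\epsilon N$. Subtracting $n\epsilon B(\tilde f)$ gives
\begin{equation}\label{eq:base}
\tilde S^*\le S^\circ+C\epsilon^2N.
\end{equation}
With \eqref{eq:S}, this proves the first claim of the theorem.

For the second, it suffices to find $\delta>0$, independent of $\epsilon$, such that every equilibrium with $\alpha\in I$ has $Z+W\ge\delta N$. Indeed, \eqref{eq:S} and \eqref{eq:base} then give $S^*-\tilde S^*\ge(c\delta\epsilon-C\epsilon^2)N$, which is enough for small $\epsilon$. Suppose, then, that such an equilibrium has $Z+W<\delta N$.

\noindent\underline{Step 3: The length threshold.}
Let a path used by humans have length $L$ and congestion delay $q=\sum k_af_a^n$, summed over its links. Let a path used by autonomous agents have values $L',q'$. The equilibrium conditions give
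\[
q+\epsilon L\le q'+\epsilon L',\qquad(n+1)q'+\epsilon L'\le(n+1)q+\epsilon L.
\]
Adding $n+1$ times the first to the second gives $L\le L'$. So there is a $\tau$ such that all human paths have length at most $\tau$, and all autonomous paths have length at least $\tau$.

By continuity, fix $\nu>0$ so that, for all $\alpha\in I$,
\begin{align*}
\alpha&\ge\Prob(b>b_1-b_0-\kappa-6\nu)+\nu,\\
1-\alpha&\ge\Prob(b\le b_0+\kappa+5\nu)+\nu.
\end{align*}
Take $\delta<\nu^2/16$. For either event in this display, consider the links leaving $\org$ whose $b_a$ satisfies it. Since $k$ and $b$ are independent, their total $s$ is $N$ times the probability of the event, up to $o(N)$. Their total $f$ differs from their total $s$ by at most $\sqrt{NZ}<\nu N/4$.

It follows that some human path starts with a link longer than $b_0+\kappa+5\nu$. Likewise, at least $\nu N/2$ of the autonomous flow starts with a link of length at most $b_1-b_0-\kappa-6\nu$. The flow on paths with surplus above $\nu$ is at most $R/\nu<\nu N/2$, so one of these autonomous paths has surplus at most $\nu$. Bounding the lengths of these two paths gives
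\[
2b_0+\kappa+5\nu\le\tau\le2b_1-\kappa-5\nu.
\]
Put $b_+=\min(b_1,\tau-b_0)$ and $b_-=\tau-b_+$. Both lie in $[b_0,b_1]$, and
\[
b_+-b_-=\min(\tau-2b_0,\,2b_1-\tau)\ge\kappa+5\nu.
\]

\noindent\underline{Step 4: A profitable exchange.}
Among the nodes adjacent to both $\org$ and $\dst$, let $\mathcal H$ contain those with
\[
b_{\org v}\in(b_-,b_-+\nu),\qquad b_{v\dst}\in(b_+-2\nu,b_+-\nu),
\]
and let $\mathcal A$ contain those with
\[
b_{\org v}\in(b_+-\nu,b_+),\qquad b_{v\dst}\in(b_-+\nu,b_-+2\nu).
\]
Direct paths through $\mathcal H$ are shorter than $\tau$, so they carry only humans. Direct paths through $\mathcal A$ are longer than $\tau$, so they carry only autonomous agents.

Every interval of length $\nu$ in $[b_0,b_1]$ contains one of finitely many fixed intervals of positive probability. Hence $|\mathcal H|,|\mathcal A|\ge c_1N$ for a constant $c_1>0$, uniformly in $\tau$. These nodes have $m_v\ge c$, and $W<\delta N$. For small $\delta$, at least $c_1N/2$ nodes of each set therefore have $e_v>0$.

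Any two disjoint sets of at least $c_1N/2$ inner nodes are joined by at least $cN^2$ roads with $b\le b_0+\nu/6$. This follows from Proposition \ref{prop:hoeff}, which bounds the failure probability for one pair of sets by $2e^{-cN^2}$, and a union bound over at most $4^N$ pairs.

The total flow on inner links is at most $N+R/b_0\le CN$. So there are $v\in\mathcal H$ and $v'\in\mathcal A$, with $e_v,e_{v'}>0$, joined by a road with $b_{vv'}\le b_0+\nu/6$ that carries $O(1/N)$ in each direction.

Let $q$ and $q'$ now be the congestion delays of the links $v\dst$ and $v'\dst$. A human on $\org v\dst$ does not prefer $\org vv'\dst$, and an autonomous agent on $\org v'\dst$ does not prefer $\org v'v\dst$. Thus
\begin{align*}
q+\epsilon b_{v\dst}&\le q'+\epsilon(b_{v'\dst}+b_{vv'})+o(1),\\
(n+1)q'+\epsilon b_{v'\dst}&\le(n+1)q+\epsilon(b_{v\dst}+b_{vv'})+o(1).
\end{align*}
Add $n+1$ times the first inequality to the second and divide by $n\epsilon$:
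\[
b_{v\dst}-b_{v'\dst}\le(1+2/n)\,b_{vv'}+o(1)\le\kappa+\nu/2+o(1).
\]
However, $b_{v\dst}-b_{v'\dst}>b_+-b_--4\nu\ge\kappa+\nu$. This is a contradiction for large $N$. None of the random events used depends on $\alpha\in I$, which completes the proof. \qed

\end{document}
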